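# The Cost of Approximating Parity with Gaussian Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bengio, Delalleau and Le Roux proved that $2^{d-1}$ Gaussians of a common width $\sigma$, centered on points of $\{0,1\}^d$, are needed to classify $d$-bit parity without a single error. We treat the case where errors are allowed. Suppose that test inputs carry a polynomially small amount of noise. We show that for every fixed accuracy strictly between $1/2$ and $1$, the least number of Gaussians is $\exp(\tilde\Theta(\Lambda))$, where $\Lambda=d^{1/3}$ for $\sigma\le1$, $\Lambda=d^{1/3}\sigma^{4/3}$ for $1\le\sigma\le d^{1/8}$, and $\Lambda=d^{1/2}$ for larger widths. The lower bound allows any centers in the cube, any real coefficients and any bias. The upper bound also holds without noise. Without noise, we prove the lower bound for machines whose terms do not cancel to extreme precision. We also show that at constant width, $2^{\Omega(d)}$ random training examples are needed to reach 51% accuracy without noise, however the coefficients are chosen.

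## 1 Introduction

A Gaussian kernel machine on the cube $X_d=\{0,1\}^d$ classifies an input by the sign of

$$f(x)=b+\sum_{s\in S}\alpha_sK_\sigma(x,s),\qquad K_\sigma(x,s)=e^{-\|x-s\|^2/\sigma^2}, \tag{1}$$

where $S\subseteq X_d$ is a set of $N$ centers and $b,\alpha_s$ are real. We call such an $f$ a *machine of size* $N$. The standard example of a target that is hard for these machines is $\mathrm{parity}(x)=(-1)^{x_1+\dots+x_d}$. Theorem 4.5 of (Bengio, Delalleau and Le Roux, 2005) states that a machine with the correct sign at all $2^d$ points has $N\ge2^{d-1}$; see also (Bengio, Delalleau and Le Roux, 2006). This bound is attained, but a classifier is normally asked only to be right on most inputs. The question studied here is how large $N$ must be for accuracy 99%, or 51%.

Later work on the size of such representations also concerns exact classification. Basu et al. (2008) show that a multilinear polynomial with the sign of parity on $\{1,2\}^d$ has $2^d$ monomials, which corresponds to eq. 1 with $b=0$ and one particular width. Exponential bounds for nearest neighbor rules with Boolean prototypes appear in (Hajnal, Liu and Turán, 2022; DiCicco, Podolskii and Reichman, 2024). Bounds that tolerate errors are known for the squared loss (Kamath, Montasser and Srebro, 2020; Simon et al., 2021; Hsu, 2025). They do not control classification error, since a function can be nearly orthogonal to parity and still have the right sign almost everywhere. Kamath, Montasser and Srebro identify a complexity-theoretic barrier to such control for general kernels. We know of no earlier superpolynomial lower bound at constant classification error for eq. 1 with unrestricted coefficients.

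Our lower bound has two parts. First, after most input bits are fixed at random, a positive multiple of $f$ is close to a polynomial of low degree, and such a polynomial cannot predict parity (Aspnes et al., 1994). Random restrictions are a classical route to correlation bounds for parity; see (Li et al., 2026) for a recent use with sigmoidal circuits. The approximation preserves the sign of $f$ unless the terms of eq. 1 cancel almost perfectly. Second, under slight input noise, the number of digits lost by cancellation among $N$ Gaussians centered on the cube grows only like $\log N$. This part uses an isolation idea of Lovett and Zhang (2015).

The upper bound rests on the observation that the distance from $x$ to the nearest of $e^k$ random points fluctuates by only about $\sqrt{d/k}$. That distance and that point determine the parity of $x$. A cluster of Gaussians around each point can produce the necessary $\sqrt{d/k}$ oscillations, and balancing $k$ against $\sqrt{d/k}$ gives the exponent $1/3$.

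## 2 Classical Bounds and the Measure of Accuracy

### 2.1 What the Exact Theory Gives

If a machine errs on a fraction $\rho>0$ of the cube, repeatedly passing to the half with fewer errors yields an error-free subcube of dimension about $\log_2(1/\rho)$. The exact theorem then gives $N=\Omega(1/\rho)$. At constant error, this does not grow with $d$.

For polynomials, a robust bound is available. We recall its short proof.

**Lemma 2.1** (Aspnes et al., 1994). *If $Q$ has degree at most $D$, then $Q(z)\prod_jz_j>0$ on at most a fraction $\frac12+\frac{D+1}{\sqrt n}$ of $\{-1,1\}^n$.*

*Proof.* Suppose that the inequality fails at fewer than $\sum_{i<(n-D)/2}\binom ni$ points. Then some non-zero multilinear $q$ of degree less than $(n-D)/2$ vanishes at all of them, so $\sum_zq(z)^2Q(z)\prod_jz_j>0$. This sum is zero because $\deg(q^2Q)<n$, a contradiction. The bound follows since $2^{-n}\binom ni\le n^{-1/2}$ for all $i$. □

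### 2.2 Accuracy under Small Input Noise

Throughout, $d\ge2$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. We set

$$\theta=\min(1,\sigma^{-2}),\qquad \Lambda=\min\left\{\sqrt d,\ (d/\theta^2)^{1/3}\right\}.$$

Let $x$ be uniform on $X_d$. For $\delta\ge0$, let $\xi$ be independent of $x$ and uniform on $[-\eta,\eta]^d$, where $\eta=\delta\min(1,\sigma^2)=\delta\theta\sigma^2$. The **accuracy** of $f$ at noise level $\delta$ is

$$\mathrm{acc}_\delta(f)=\Pr\big[\mathrm{parity}(x)\,f(x+\xi)>0\big].$$

The labels are not noisy, and for $\delta<1/2$ rounding recovers $x$. The case $\delta=0$ is ordinary accuracy on the cube. To measure cancellation, we compare $f$ with

$$f^{\rm abs}(x)=|b|+\sum_{s\in S}|\alpha_s|K_\sigma(x,s).$$

## 3 Summary of the results

- *For $0<\delta\le1/d$, every machine with $\mathrm{acc}_\delta(f)\ge\frac12+\epsilon$ satisfies $\log(N+3)\ge c\,\epsilon^3\Lambda/\log(1/\delta)$* (theorem 5.3). For fixed $\epsilon$, the size is superpolynomial at every width even when $\delta$ is as small as $\exp(-d^{0.3})$.
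- *For every width, accuracy $1-\epsilon$ can be reached with $\log N=O_\epsilon(\Lambda\log d)$, simultaneously for all $0\le\delta\le d^{-3}$* (theorem 6.3). Together these two bounds give our main result, which determines the optimal $\log N$ up to logarithmic factors at every width (corollary 6.4).
- *Without noise, the lower bound holds for machines that do not rely on cancellation to relative precision $e^{-\Omega(\Lambda)}$* (theorem 4.3).
- *Without noise, and with arbitrary coefficients, accuracy $\frac12+\epsilon$ requires $\exp(\Omega(\epsilon^2\theta^2d))$ random training examples* (corollary 7.2).

## 4 Minimum Number of Gaussians when Cancellation is Limited

### 4.1 Random Restrictions of a Maximum of Affine Functions

Let $V\subset\mathbb R^d$ be a non-empty set with at most $e^k$ elements, where $k\ge1$, and let $(a_v)_{v\in V}$ be real numbers. Define

$$\Phi(y)=\log\sum_{v\in V}e^{a_v+v\cdot y},\qquad \pi_y(v)=e^{a_v+v\cdot y-\Phi(y)}.$$

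Subscripts on $\Phi$ denote partial derivatives. Thus $\Phi_j$, $\Phi_{jj}$ and $\Phi_{jjj}$ are the mean, variance and third central moment of $v_j$ under $\pi_y$. If $V\subset[-1,1]^d$, then $|\Phi_{jjj}|\le2\Phi_{jj}$, and therefore

$$\Phi_{jj}\text{ varies by a factor at most }e^8\text{ as }y_j\text{ ranges over }[-2,2]. \tag{2}$$

The next estimate is a smooth counterpart of the $O(\sqrt{dk})$ sensitivity bound for intersections of $e^k$ halfspaces (Kane, 2014a). The soft maximum is a standard tool for such questions; see for instance (Chernozhukov, Chetverikov and Kato, 2015).

**Lemma 4.1.** *Let $V\subset[-\mu,\mu]^d$ with $\mu\le1$. Let $Y$ have independent symmetric coordinates with values in $\{\pm1,\pm2\}$. Then*

$$\sum_jE\,\Phi_{jj}(Y)\le e^8\,E\max_{v\in V}v\cdot Y\le C\mu\sqrt{dk}.$$

*Proof.* Condition on $|Y_j|=t$ and on the other coordinates. The conditional mean of $Y_j\Phi_j(Y)$ is $\frac t2\int_{-t}^t\Phi_{jj}\,dy_j$. By eq. 2 and $t\ge1$, this is at least $e^{-8}\Phi_{jj}(Y)$ for either sign of $Y_j$. Take expectations, sum over $j$, and use $Y\cdot\nabla\Phi(Y)=\sum_v\pi_Y(v)\,v\cdot Y\le\max_vv\cdot Y$. The second inequality is the usual bound for the maximum of $e^k$ subgaussian variables with variance proxy $4\mu^2d$. □

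Now let $Y$ be uniform on $\{-1,1\}^d$. Independently, let $J$ contain each coordinate with probability $p$, independently of the others. Write $Y^{(t)}$ for $Y$ with its coordinates in $J$ multiplied by $t$. The *restriction* consists of $J$ and the coordinates of $Y$ outside $J$, and $z=Y_J$ is the vector of free variables.

Given the restriction, choose $v^*$ maximizing $a_v+v\cdot Y^{(0)}$, and set

$$g_v=a_{v^*}-a_v+(v^*-v)\cdot Y^{(0)}\ge0,\qquad \ell_v(z)=(v-v^*)_J\cdot z,$$

$$\Gamma(z)=\max_v\big(2|\ell_v(z)|-g_v\big)\ge0.$$

The factor 2 is there so that $\Gamma(z)\le R$ implies both

$$\ell_v(z)-g_v\le\frac{R-g_v}2\qquad\text{and}\qquad|\ell_v(z)|\le\frac{R+g_v}2. \tag{3}$$

So a term with large $g_v$ stays negligible, and a term with small $g_v$ has a small range.

**Lemma 4.2.** *If $V\subset[-1,1]^d$, then $E\,\Gamma\le C(k+p\sqrt{dk})$.*

*Proof.* Let $\Gamma_+(z)=\max_v(2\ell_v(z)-g_v)\ge0$. Since $\Gamma(z)\le\Gamma_+(z)+\Gamma_+(-z)$, it suffices to bound $E\,\Gamma_+$. Given the restriction, $v^*_J\cdot z$ has mean zero. Also $\Phi$ exceeds the corresponding maximum by an amount between $0$ and $k$. Hence

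$$E\,\Gamma_+=E\max_v(a_v+v\cdot Y^{(2)})-E\max_v(a_v+v\cdot Y^{(0)})\le k+E\,\Phi(Y^{(2)})-E\,\Phi(Y^{(0)}).$$

Jensen's inequality over $J$ gives

$$E\,\Phi(Y^{(0)})\ge E\,\Phi((1-p)Y)\ge E\,\Phi(Y)-p\,E\max_vv\cdot Y\ge E\,\Phi(Y)-Cp\sqrt{dk}.$$

For the other term, let $\phi_j(t)$ be the average of $\Phi$ over $y_j=\pm t$, with the remaining coordinates taken from $Y^{(2)}$. The coordinates of $Y^{(2)}$ are independent, so

$$\frac{d}{dp}E\,\Phi(Y^{(2)})=\sum_jE\,[\phi_j(2)-\phi_j(1)].$$

As $\phi_j'(0)=0$, eq. 2 gives $\phi_j(2)-\phi_j(1)\le\frac32e^8\Phi_{jj}(Y^{(2)})$. By lemma 4.1 the derivative is at most $C\sqrt{dk}$ for every $p$. Thus $E\,\Phi(Y^{(2)})\le E\,\Phi(Y)+Cp\sqrt{dk}$, which completes the proof. □

### 4.2 From Gaussians to Polynomials

**Theorem 4.3.** *Let $f$ be a machine of size $N$, let $B\ge\log(N+3)$, and let $\tau=\min(1/e,d\theta)$. Fix a vector $\xi$ with $\|\xi\|_\infty\le\theta\sigma^2/d$, possibly zero. Suppose that*

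$$\mathrm{parity}(x)f(x+\xi)>\tau^Bf^{\rm abs}(x+\xi) \tag{4}$$

*for a fraction at least $\frac12+\epsilon$ of the points $x\in X_d$, where $0<\epsilon\le\frac12$. Then $B\ge c\,\epsilon^3\Lambda$.*

*Proof.* Put $k=\log(N+3)$, $\lambda=1/(2\sigma^2)$ and $y=2x-\mathbf 1$. For $v=2s-\mathbf 1$,

$$\|x+\xi-s\|^2=\tfrac12(d-v\cdot y)+\xi\cdot y-\xi\cdot v+\|\xi\|^2.$$

After zero terms are discarded, we can therefore write

$$f(x+\xi)=\sum_{v\in V}T_v(y),\qquad T_v(y)=\pm\exp\big(\lambda(a_v+v\cdot y)+\zeta_v\cdot y\big), \tag{5}$$

with $V\subset\{-1,0,1\}^d$ and $|V|\le e^k$. The bias has $v=\zeta_v=0$, and each Gaussian has $\zeta_v=-\xi/\sigma^2$. In all cases $|\zeta_v\cdot y|\le\theta\le1$, and $f^{\rm abs}=\sum_v|T_v|$.

On $[-L,L]$, the Taylor polynomial of degree $D$ approximates $e^t$ with relative error at most $e^LL^{D+1}/(D+1)!$. In particular, degree $O(L+B)$ gives relative error at most $e^{-B}/10$.

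*Very wide kernels.* Suppose first that $d\theta<1/e$. Then $\lambda=\theta/2$ and $|\lambda v\cdot y+\zeta_v\cdot y|\le d\theta=\tau$. Taylor polynomials of degree $\lceil B\rceil$ approximate each $T_v$ with relative error at most $\tau^B$. Their sum has the sign of parity wherever eq. 4 holds, so lemma 2.1 gives $B\ge\epsilon\sqrt d/3$. From now on we may assume $\tau=1/e$.

*Choice of the restriction.* Let $A$ be a large absolute constant, to be fixed below. Assume for a contradiction that $B<c\epsilon^3\Lambda$, where $c$ is small in terms of $A$. Put $m=(AB/\epsilon^2)^2$ and $p=m/d$. Since $\Lambda\le\sqrt d$, we have $p\le1$. Since $k\le B$ and $\theta\Lambda^{3/2}\le\sqrt d$,

$$\theta p\sqrt{dk}\le\frac{A^2B}{\epsilon^4}\cdot\frac{\theta B^{3/2}}{\sqrt d}\le A^2c^{3/2}B\le B.$$

By lemma 4.2 and Markov's inequality, there is an $R$ with $\Pr[\Gamma>R]\le\epsilon/4$ and $\theta R\le CB/\epsilon$. Here $C$ does not depend on $A$.

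*The polynomial.* Fix a restriction and let $U=\exp(\lambda(a_{v^*}+v^*\cdot y))>0$. Then

$$T_v/U=\pm e^{-\lambda g_v}\,e^{\lambda\ell_v(z)}\,e^{\zeta_v\cdot y},\qquad f^{\rm abs}/U\ge|T_{v^*}|/U\ge1/e.$$

Let $G=R+2(B+k+4)/\lambda$, and consider the points $z$ with $\Gamma(z)\le R$. By eq. 3, the terms with $g_v>G$ contribute at most $e^{-B-3}\le e^{-B-2}f^{\rm abs}/U$ in total absolute value. We drop them.

The remaining terms satisfy $|\ell_v(z)|\le H$, where $H=R+(B+k+4)/\lambda$. We replace $e^{\lambda\ell_v}$ by a polynomial in $\ell_v$ as follows.

- If $\lambda\ge1/2$, then $\theta=1$. As $\ell_v(z)$ is an integer, we interpolate exactly on the integers of $[-H,H]$. The degree is at most $2H=O(\theta R+B)$.
- If $\lambda<1/2$, then $\lambda H=O(\theta R+B)$. A Taylor polynomial of degree $O(\theta R+B)$ has relative error at most $e^{-B}/10$.

We also replace $e^{\zeta_v\cdot y}$ by a Taylor polynomial of degree $O(B)$ with relative error at most $e^{-B}/10$. Summing gives a polynomial $Q(z)$ that depends only on the restriction. Its degree is at most $C'B/\epsilon$, with $C'$ independent of $A$. Whenever $\Gamma(z)\le R$,

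$$|Q-f/U|\le\left(\tfrac14+e^{-2}\right)e^{-B}f^{\rm abs}/U.$$

So $Q$ has the sign of parity at each point where both $\Gamma\le R$ and eq. 4 hold.

*Conclusion.* Under the restriction, parity is $\pm\prod_{j\in J}z_j$. Chebyshev's inequality gives $\Pr[|J|<m/2]\le4/m$. By lemma 2.1, eq. 4 holds with probability at most

$$\frac12+\frac{C'B/\epsilon+1}{\sqrt{m/2}}+\frac4m+\frac\epsilon4.$$

This is less than $\frac12+\epsilon$ once $A$ is large enough, a contradiction. □

**Remark 4.4.** Take $\xi=0$, and suppose that $\mathrm{parity}\cdot f>e^{-B_0}f^{\rm abs}$ on 51% of the cube. The theorem gives $\max\{B_0,\log(N+3)\}=\Omega(\Lambda)$. So the machine either has $e^{\Omega(\Lambda)}$ Gaussians or depends on cancellation in $\Omega(\Lambda)$ leading digits. No bound on the coefficients or on their ratios is assumed.

## 5 Minimum Number of Gaussians for Arbitrary Coefficients

### 5.1 Cancellation under Input Noise

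We now show that noise rules out very deep cancellation. A *literal* is one of the functions $u_j$ or $1-u_j$ on $X_d$. The first lemma is a version of the isolating polynomial of Lovett and Zhang (2015), proved here for completeness.

**Lemma 5.1.** *Let $\mathcal U\subseteq X_d$ have fewer than $2^{r+1}$ points. On $\mathcal U$, every product of at most $d$ literals equals a signed sum of at most $(d+1)^r$ products of at most $r$ literals.*

*Proof.* We use induction on $r$. For $r=0$, one of the constants $0$ and $1$ will do. Let $r\ge1$ and consider $L_1\cdots L_t$. If some $L_i$ equals 1 at fewer than $2^r$ points of $\mathcal U$, apply the induction hypothesis on those points and multiply the result by $L_i$.

Otherwise each $L_i$ vanishes at fewer than $2^r$ points of $\mathcal U$. Write

$$L_1\cdots L_t=1-\sum_{i=1}^t(1-L_i)L_1\cdots L_{i-1},$$

and apply the induction hypothesis to $L_1\cdots L_{i-1}$ on the points where $L_i=0$. This produces at most $1+d(d+1)^{r-1}\le(d+1)^r$ products. □

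The next proof compares each derivative of a polynomial with those of the next order, an idea used for Gaussian inputs in (Kane, 2014b).

**Lemma 5.2.** *Let $d\ge100$, $0<\delta\le1/d$ and $0<\epsilon\le\frac12$. For every machine $f$ of size $N$ and every $x\in X_d\setminus S$, with probability at least $1-\epsilon/3$ over $\xi$,*

$$|f(x+\xi)|\ge(\epsilon\delta\theta/d)^{C\log(N+3)}\,f^{\rm abs}(x+\xi).$$

*Proof.* Let $w_j=\exp(2(1-2x_j)\xi_j/\sigma^2)$ and $h=2\delta\theta$. The $w_j$ are independent and lie in $I=[e^{-h},e^h]$. Their densities are at most $1/h$, and $I$ has length at most $3h$.

To each $s\in S$ associate the non-zero vector $u=(|x_j-s_j|)_j$ and the number $\beta_u=\alpha_sK_\sigma(x,s)$. Write $w^u=\prod_jw_j^{u_j}$. Expanding the squares gives, term by term,

$$F(w):=e^{\|\xi\|^2/\sigma^2}f(x+\xi)=b\prod_jq(w_j)+P(w),$$

where $P(w)=\sum_u\beta_uw^u$ and $q(t)=\exp(\sigma^2(\log t)^2/4)$. Since the centers lie on the cube, $P$ is multilinear. Let $m_i=\max_{|J|=i}|\partial_JP(w)|$ and $\kappa=h(\epsilon/(64d))^2$.

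*First derivatives.* We have $q'(1)=0$ and

$$q''(t)=\frac{\sigma^2q(t)}{2t^2}\left(1-\log t+\frac{\sigma^2(\log t)^2}2\right).$$

On $I$ we have $|\log t|\le2\delta$ and $\sigma^2(\log t)^2\le4\delta^2$. So $q''$ is positive there and varies by a factor at most 2.

Fix all coordinates except $w_j$. Then $\partial_jP$ is a constant. If it is non-zero, $F/\partial_jP$ has the form $\varphi(w_j)=w_j+c_0+c_1q(w_j)$. Suppose that $\{t\in I:|\varphi(t)|<\kappa\}$ has Lebesgue measure $3\Delta>0$. Then $\Delta\le h$, and this set contains three points with consecutive gaps at least $\Delta$.

By divided differences, $|\varphi'|\le2\kappa/\Delta$ somewhere in $I$ and $|\varphi''|\le4\kappa/\Delta^2$ somewhere in $I$. Hence $|\varphi''|\le8\kappa/\Delta^2$ throughout $I$, and

$$1=\varphi'(1)\le\frac{2\kappa}\Delta+\frac{24h\kappa}{\Delta^2}\le\frac{26h\kappa}{\Delta^2}.$$

It follows that $\Pr[|F|<\kappa|\partial_jP|]\le16\sqrt{\kappa/h}$. A union bound over $j$ gives $\Pr[|F|<\kappa m_1]\le\epsilon/4$.

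*Higher derivatives.* Fix $i\ge1$ and all coordinates except $w_j$. The vector $(\partial_JP)_{|J|=i}$ has the form $Z+w_jZ'$. The set of $w_j$ for which $\|Z+w_jZ'\|_\infty<\kappa\|Z'\|_\infty$ has diameter at most $2\kappa$. As $m_{i+1}$ is the maximum of $\|Z'\|_\infty$ over $j$, we get $\Pr[m_i<\kappa m_{i+1}]\le2d\kappa/h$. The sum of these probabilities over $i<d$ is less than $\epsilon/12$. So with probability at least $1-\epsilon/3$,

$$m_i\le\kappa^{-i}|F(w)|\qquad(1\le i\le d). \tag{6}$$

*Individual terms.* Assume eq. 6. Place the signed mass $\beta_uw^u$ at each of the $N$ vectors $u$, and the mass $-P(w)$ at the origin. The total mass is zero. For $J\ne\emptyset$, the integral of $\prod_{j\in J}u_j$ is $\partial_JP(w)\prod_{j\in J}w_j$, which has absolute value at most $e^2\kappa^{-|J|}|F(w)|$.

Apply lemma 5.1 to the indicator of one of these $N+1$ points, with $r=\lfloor\log_2(N+1)\rfloor$. Expand each product of literals into at most $2^r$ signed monomials and integrate. This gives

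$$|\beta_uw^u|\le e^2\big(2(d+1)/\kappa\big)^r|F(w)|.$$

Finally, the bias term of $F$ has absolute value at most $|F(w)|+\sum_u|\beta_uw^u|$. Therefore

$$f^{\rm abs}(x+\xi)\le\Big(1+2e^2N\big(2(d+1)/\kappa\big)^r\Big)|f(x+\xi)|,$$

which implies the claim. □

### 5.2 The Lower Bound

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\sigma>0$, $0<\delta\le1/d$ and $0<\epsilon\le\frac12$. Every machine of size $N$ with $\mathrm{acc}_\delta(f)\ge\frac12+\epsilon$ satisfies*

$$\log(N+3)\ \ge\ \frac{c\,\epsilon^3}{\log(1/\delta)}\,\min\left\{d^{1/2},\ d^{1/3}\max(1,\sigma)^{4/3}\right\}.$$

*Proof.* The minimum equals $\Lambda$. We may assume $d\ge100$, $\epsilon\ge1/d$ and $N\le\epsilon2^d/6$, since otherwise the conclusion holds for small enough $c$. Then

$$\frac{\epsilon\delta\theta}d=\frac{\epsilon\delta}{d^2}\cdot d\theta\ge\delta^4\tau\ge\tau^{1+4\log(1/\delta)}.$$

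So the factor in lemma 5.2 exceeds $\tau^B$ for $B=C\log(N+3)\log(1/\delta)$ with $C$ large.

Discard the event $x\in S$ and the exceptional event of lemma 5.2. We find that eq. 4 holds with probability at least $\frac12+\epsilon-\frac\epsilon6-\frac\epsilon3=\frac12+\frac\epsilon2$ over $(x,\xi)$. For some fixed $\xi$, it therefore holds on at least this fraction of the cube. Theorem 4.3 gives $B\ge c(\epsilon/2)^3\Lambda$. □

**Remark 5.4.** The theorem has a consequence with no randomness in it. The same bound holds whenever a fraction $\frac12+\epsilon$ of the vertices are correctly classified and lie at $\ell_\infty$ distance more than $\delta\min(1,\sigma^2)$ from the decision surface.

## 6 A Matching Construction

### 6.1 Clusters of Gaussians

Let $\gamma=e^{-1/\sigma^2}$. At Hamming distance $r$ from its center, a Gaussian takes the value $\gamma^r$. A cluster of Gaussians can multiply this profile by any polynomial in $r$.

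**Lemma 6.1.** *Let $d\ge100$, let $s\in X_d$, and let $p$ be a polynomial of degree at most $D$. There is a machine $f_s$ without bias, of size at most $(d+1)^D$, with the following property. Suppose that $x\in X_d$ is at Hamming distance $r$ from $s$, and that*

$$|p(r')|\le M(3d)^{|r'-r|}\qquad\text{for }r'=0,\dots,d. \tag{7}$$

*Then for every $\xi$ with $\|\xi\|_\infty\le d^{-3}\theta\sigma^2$,*

$$f_s(x+\xi)=\omega\,\gamma^r\big(p(r)+\rho\big),\qquad\text{where }\tfrac12\le\omega\le2\text{ and }|\rho|\le120M/d.$$

*Proof.* For $X\in\mathbb R^d$, let $t_j=X_j$ if $s_j=0$ and $t_j=1-X_j$ otherwise. Put

$$y_j=\frac{e^{2t_j/\sigma^2}-1}{e^{2/\sigma^2}-1}.$$

Let $P$ be the multilinear polynomial equal to $p(u_1+\dots+u_d)$ on $X_d$, and define $f_s(X)=K_\sigma(X,s)P(y)$. The function $K_\sigma(X,s)\prod_{j\in J}e^{(2t_j-1)/\sigma^2}$ is the Gaussian whose center is $s$ with the bits in $J$ flipped. Since $\deg P\le D$, the function $f_s$ is a machine whose centers are within distance $D$ of $s$.

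Take $X=x+\xi$, $u_j=|x_j-s_j|$ and $\delta=d^{-3}$. Then $K_\sigma(X,s)=\omega\gamma^r$ with $|\log\omega|\le3d\delta$, and

$$|y_j-u_j|\le\frac{e^{2\delta\theta}-1}{1-e^{-2\theta}}\le5\delta.$$

Multilinear interpolation expresses $P(y)$ as a combination of the values of $P$ on $X_d$, with weights summing to 1. A vertex at distance $i$ from $u$ has weight at most $(1+5\delta)^d(5\delta)^i\le2(5\delta)^i$ in absolute value. Hence

$$|P(y)-p(r)|\le\sum_{i\ge1}d^i\cdot2(5\delta)^i\cdot2M(3d)^i=4M\sum_{i\ge1}(15/d)^i\le120M/d.\qquad\square$$

We need a polynomial that alternates in sign on a window and grows more slowly than the Gaussian decays. Without the second property, distant clusters would overwhelm the nearest one. The cost of this requirement is the source of the dependence on $\sigma$.

**Lemma 6.2.** *Let $a=e^{-\theta/2}$ and let $W\ge1$ be an integer. Put $h_t=(-1)^t$ for $0\le t\le W$ and $h_t=0$ for $t>W$. There is a real polynomial $p$ of degree $O(W/\theta)$ such that, for integers $t$,*

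$$|a^tp(t)-h_t|\le\tfrac12\quad(t\ge0),\qquad\qquad|p(t)|\le C_0^W4^{|t|}\quad(t<0),$$

*where $C_0$ is an absolute constant.*

*Proof.* We use standard facts about the Hardy space $H^2$ of the unit disc. Let $D=\lceil3(W+3)/(1-a)\rceil=O(W/\theta)$. Define $p$ by projecting $h$ orthogonally in $\ell^2$ onto the space of sequences $(a^tp(t))_{t\ge0}$ with $\deg p<D$. Let $v$ be the residual, and let $\psi(z)=(z-a)/(1-az)$.

Orthogonality says that $V(z)=\sum_tv_tz^t$ vanishes to order $D$ at $a$. Since $|\psi|=1$ on the unit circle, $V/\psi^D$ belongs to $H^2$ and has norm $\|v\|$. On $|z|=1/2$ we have

$$|\psi|\le\frac{a+1/2}{1+a/2}\le1-\frac{1-a}3,\qquad\text{hence}\qquad|V|\le2e^{-(W+3)}\|v\|.$$

Cauchy's estimate gives $|v_t|\le2^{t+1}e^{-(W+3)}\|v\|$. Therefore

$$\|v\|^2=\langle h,v\rangle\le2^{W+2}e^{-(W+3)}\|v\|.$$

So $\|v\|\le1/2$, which proves the first claim.

The series $R(z)=\sum_{t\ge0}a^tp(t)z^t$ is a rational function $Q(z)/(1-az)^D$ with $\deg Q<D$. For $|z|>1/a$ this function equals $-\sum_{t<0}a^tp(t)z^t$. To see this, start from $p=1$ and apply $z\,d/dz$ repeatedly.

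The function $R/\psi^D=Q/(z-a)^D$ is analytic for $|z|>a$ and vanishes at infinity. Its $L^2$ norm on the unit circle is at most $\|h\|=\sqrt{W+1}$, so it is bounded by $\sqrt{W+1}$ on $|z|=4$. On that circle, since $a\ge e^{-1/2}$,

$$|\psi|\le\frac{4-a}{4a-1}\le1+4(1-a).$$

As $D(1-a)\le3W+10$, we obtain $|R|\le C_0^W$ there. Cauchy's estimate, together with $a^t\ge1$ for $t<0$, proves the second claim. □

### 6.2 Reading Parity from the Nearest Cluster

**Theorem 6.3.** *For every $0<\epsilon<\frac12$ there is a $C_\epsilon$ such that, for all $d\ge C_\epsilon$ and all $\sigma>0$, some machine without bias satisfies*

$$\log N\le C_\epsilon\Lambda\log d\qquad\text{and}\qquad\mathrm{acc}_\delta(f)\ge1-\epsilon\quad\text{for all }0\le\delta\le d^{-3}.$$

*Proof.* We choose an integer $A$ large in terms of $\epsilon$, then $A'\ge1$ large in terms of $A$ and $\epsilon$, and finally $d$ large. None of these choices depends on $\sigma$.

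*Case 1: $\theta<A'd^{-1/4}$.* Here $\sqrt d=O_\epsilon(\Lambda)$. We use a single cluster at the origin, carrying the polynomial of (Aspnes et al., 1994). Let $r_1,\dots,r_2$ be the integers within $A\sqrt d$ of $d/2$, and put

$$p(r)=(-1)^{r_1}\prod_{i=r_1}^{r_2-1}\left(i+\tfrac12-r\right).$$

The sign of $p(r)$ is $(-1)^r$ for $r_1\le r\le r_2$. For $0\le r<d$, the ratio

$$\frac{p(r+1)}{p(r)}=\frac{r_1-\frac12-r}{r_2-\frac12-r}$$

has absolute value between $1/(2d)$ and $2d$. So eq. 7 holds with $M=|p(r)|$. The machine of lemma 6.1 is then correct, for every allowed $\xi$, whenever $r_1\le\sum_jx_j\le r_2$. This has probability at least $1-\epsilon$, and $\log N=O(A\sqrt d\log d)$.

*Case 2: $\theta\ge A'd^{-1/4}$.* Here $\Lambda=(d/\theta^2)^{1/3}$. Put

$$w=\lceil(d\theta)^{1/3}\rceil,\qquad r_*=\lfloor d/2-d/w\rfloor.$$

Then $d^{1/4}\le w\le d^{1/3}+1$ and $\theta w\ge A'^{4/3}$.

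Let $\beta(r)=2^{-d}\binom dr$. The ratio $\beta(r+1)/\beta(r)=(d-r)/(r+1)$ is decreasing in $r$, and equals $1+(4+o(1))/w$ for $|r-r_*|\le Aw$. Hence

$$\frac{\beta(r+1)}{\beta(r)}\ge e^{3/w}\quad(r\le r_*+Aw),\qquad\frac{\beta(r+1)}{\beta(r)}\le e^{5/w}\quad(r\ge r_*-Aw). \tag{8}$$

Let $n=\lceil1/(w\beta(r_*))\rceil$ and $\nu(r)=n\beta(r)$. Since $\beta(r_*)\le d^{-1/2}\le1/w$, we have $1/w\le\nu(r_*)\le2/w$. The entropy bound $\beta(r_*)\ge e^{-O(d/w^2)}/(d+1)$ gives $\log n=O(\Lambda)$.

Draw $s_1,\dots,s_n$ independently and uniformly from $X_d$. For a given $x$, the Hamming distances $r_i$ from $x$ to $s_i$ are independent with law $\beta$. With $a=e^{-\theta/2}$, call $x$ *good* if a nearest point $s_i$ satisfies

$$|r_i-r_*|\le Aw\qquad\text{and}\qquad\sum_{j\ne i}a^{r_j-r_i}<\frac1{32}. \tag{9}$$

We bound the three ways in which this can fail, using eq. 8.

- Some $r_i$ is below $r_*-Aw$ with probability at most $\frac2w\sum_{l>Aw}e^{-3l/w}\le e^{-3A}$.
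- All $r_i$ exceed $r_*+Aw$ with probability at most $\exp\big(-\sum_{r=r_*}^{r_*+Aw}\nu(r)\big)\le e^{-A}$.
- Let $Z$ be the sum of $a^{r_j-r_i}$ over the pairs $i\ne j$ with $|r_i-r_*|\le Aw$ and $r_j\ge r_i$. If only the second condition of eq. 9 fails, then $Z\ge1/32$, which has probability at most $32\,EZ$.

We may assume $\theta w\ge20$, and then

$$EZ\le\sum_{|r-r_*|\le Aw}\nu(r)\sum_{l\ge0}\nu(r+l)a^l\le3Aw\left(\frac{2e^{5A}}w\right)^2\sum_{l\ge0}e^{-\theta l/4}\le\frac{60Ae^{10A}}{\theta w}.$$

By the choice of $A$ and $A'$, the total failure probability is at most $\epsilon$. Fix $s_1,\dots,s_n$ so that at least a fraction $1-\epsilon$ of the cube is good.

Let $W=3Aw$ and $r_0=r_*-2Aw$, and take $p$ from lemma 6.2. Let $f_{s_i}$ be the cluster of lemma 6.1 for the polynomial $r\mapsto p(r-r_0)$, and define

$$f=(-1)^{r_0}\gamma^{-r_0}\sum_{i=1}^n\mathrm{parity}(s_i)\,f_{s_i}.$$

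Its size satisfies $\log N\le\log n+O((W/\theta)\log d)=O_\epsilon(\Lambda\log d)$.

Let $x$ be good, with nearest point $s_i$, and write $t_j=r_j-r_0$. Every $t_j$ is at least $W/3$, and $t_i\le W$. We claim that eq. 7 holds for the $j$-th cluster with $M=2a^{-t_j}$. For $t\ge0$ we have $|p(t)|\le\frac32a^{-t}\le M2^{|t-t_j|}$. For $t<0$ we have $|t-t_j|\ge|t|+W/3$, so $|p(t)|\le C_0^W4^{|t|}\le(3d)^{|t-t_j|}$ once $3d\ge C_0^3$. Lemmas 6.1 and 6.2 now give, for every allowed $\xi$,

$$\gamma^{-r_0}f_{s_j}(x+\xi)=\omega_j(\gamma/a)^{t_j}(h_{t_j}+\rho_j),\qquad\tfrac12\le\omega_j\le2,\quad|\rho_j|\le\tfrac12+\tfrac{240}d\le\tfrac34.$$

The contribution of the nearest cluster to $f$ thus has absolute value at least $\frac18(\gamma/a)^{t_i}$. Its sign is $\mathrm{parity}(s_i)(-1)^{r_i}=\mathrm{parity}(x)$. Since $\gamma/a\le a$, each other cluster contributes at most $4(\gamma/a)^{t_i}a^{r_j-r_i}$ in absolute value. By eq. 9, the nearest cluster determines the sign of $f(x+\xi)$. □

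Theorems 5.3 and 6.3 combine to give the main result.

**Corollary 6.4.** *Fix an accuracy strictly between $1/2$ and $1$, fix $L\ge3$, and let $\delta=d^{-L}$. Let $N^*(d,\sigma)$ be the least size of a machine reaching that accuracy at noise level $\delta$. As $d\to\infty$, uniformly in $\sigma>0$,*

$$\Omega\!\left(\frac\Lambda{\log d}\right)\le\log N^*(d,\sigma)\le O(\Lambda\log d),\qquad\Lambda=\begin{cases}d^{1/3}&\text{if }\sigma\le1,\\ d^{1/3}\sigma^{4/3}&\text{if }1\le\sigma\le d^{1/8},\\ d^{1/2}&\text{if }\sigma\ge d^{1/8}.\end{cases}$$

**Remark 6.5.** When $e^{2/\sigma^2}=2$, a machine without bias is, on the cube and up to a positive factor, a multilinear polynomial in the variables $2^{x_j}$ with one monomial per center. So $\exp(O(d^{1/3}\log d))$ monomials suffice to give the sign of parity on 99% of $\{1,2\}^d$, whereas exact representation needs $2^d$ (Basu et al., 2008).

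## 7 When the Centers are Random Training Examples

The construction above depends on tight clusters of centers. A random training set of moderate size has none. For kernels that are not too wide, this leads to a larger bound that needs no noise.

**Proposition 7.1.** *If the centers of a machine of size $N$ are at pairwise Hamming distance at least $d/4$, then*

$$\mathrm{acc}_0(f)\le\frac12+\frac C\theta\sqrt{\frac{\log(N+3)}d}.$$

*Proof.* We may assume that $f$ has a non-zero term. Use eq. 5 with $\xi=0$, and let $k=\log(N+3)$ and $\mu=\theta/2=\min(\lambda,1/2)$. Let $\pi_y(v)$ be proportional to $|T_v(y)|^{\mu/\lambda}$. Lemma 4.1, applied to the vectors $\mu v$, gives

$$E\sum_j\mathrm{Var}_{\pi_Y}(v_j)\le C\sqrt{dk}/\mu.$$

Distinct elements of $V$, including the zero vector of the bias, satisfy $\|v-v'\|^2\ge d$. So

$$\sum_j\mathrm{Var}_{\pi_y}(v_j)=\frac12\sum_{v,v'}\pi_y(v)\pi_y(v')\|v-v'\|^2\ge\frac d2\Big(1-\max_v\pi_y(v)\Big).$$

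By Markov's inequality, outside a fraction $C\theta^{-1}\sqrt{k/d}$ of the cube some $v^*$ has $\pi_y(v^*)\ge0.9$. This means that

$$\sum_{v\ne v^*}|T_v(y)/T_{v^*}(y)|^{\mu/\lambda}\le1/9.$$

Flipping $y_1$ multiplies this sum by at most $e^{4\mu}\le e^2<9$. Since $\mu/\lambda\le1$, it follows that $|T_{v^*}|>\sum_{v\ne v^*}|T_v|$ both before and after the flip. Then $f$ has the same sign at two points of opposite parity, and one of them is misclassified. The edges in the first direction partition the cube, which gives the bound. □

**Corollary 7.2.** *Let $0<\epsilon\le\frac12$, and draw $n$ training examples independently and uniformly from $X_d$, where $\log(n+3)\le c\,\epsilon^2\theta^2d$. With probability at least $1-e^{-d/16}$, every machine of width $\sigma$ centered on these examples has $\mathrm{acc}_0(f)<\frac12+\epsilon$.*

*Proof.* By Hoeffding's inequality, two examples are at distance less than $d/4$ with probability at most $e^{-d/8}$. For $c\le1/32$ there are at most $e^{d/16}$ pairs. Apply proposition 7.1, with $c$ small enough. □

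**Remark 7.3.** The corollary holds for all coefficients at once, including ones chosen with full knowledge of the target. It therefore covers support vector machines and kernel ridge regression with any regularization.

## 8 Conclusion

Exact classification of parity costs $2^{d-1}$ Gaussians. When a constant fraction of errors is allowed and the inputs are slightly noisy, the cost is $\exp(\tilde\Theta(\Lambda))$. It has this form at 51% accuracy and at 99%, and it depends on the width, rising from $\exp(\tilde\Theta(d^{1/3}))$ for narrow kernels to $\exp(\tilde\Theta(d^{1/2}))$ for wide ones.

Two questions are left open. The bounds on $\log N$ differ by a factor of order $\log^2d$. Also, at noise level exactly zero our lower bounds require either limited cancellation (theorem 4.3) or separated centers (proposition 7.1). We expect corollary 6.4 to hold at $\delta=0$ with neither assumption, but we have not proved this.
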